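# Parameter learning and power laws: the order selected by fractional image regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel learning of the order and the weight in fractional Laplacian denoising from one training pair, without barrier terms or box constraints. The image is a fixed nonconstant function of positive Sobolev regularity on the $d$-dimensional torus, the noise is Gaussian and white with fixed variance per pixel, and the resolution tends to infinity. We prove that the learned order converges to a finite limit $s_*$ if and only if the spectral tail of the image is regularly varying with negative index $d-2s_*$. In this case, almost surely and at high resolution, the learning problem has a unique minimizer and no other critical point in any fixed compact range of positive orders. The learned model is then also asymptotically optimal among all isotropic monotone Fourier filters. For every bounded image of bounded variation with nonzero jump part the limit is $(d+1)/2$, and we compute the optimal error with its exact constant. We also determine what the related decomposition model learns for such images in the plane.

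## 1 Introduction

Variational denoising models come with a rigorous theory, but their quality depends on parameters that this theory does not provide. Bilevel learning reads the parameters off training data. For the outcome to be explainable, one has to know whether the learning problem has a single solution and what this solution says about the data.

Antil and Bartels [1] replaced the total variation in the model of Rudin, Osher and Fatemi [12] by a fractional Sobolev seminorm. Given a noisy image $g$ on the torus $\mathbb T^d$, they minimize
$$
\tfrac12\|(-\Delta)^{s/2}u\|^2+\tfrac\alpha2\|u-g\|^2, \tag{1}
$$
which takes two fast Fourier transforms.

Bartels and Weber [4], building on [2, 14], learn $(s,\alpha)$ by minimizing the distance to a clean image $f$ plus a barrier term. They prove uniqueness when the barrier is strongly convex and the data are so small that the barrier controls the Hessian. Guided by the embedding $BV\cap L^\infty\subset H^s$ for $s<1/2$, they allow only $s\le1/2$, and their learned orders are mostly close to this bound. Davoli, Ferreira, Kreisbeck and Schönberger [8] give conditions under which the best order in $[0,1]$ is an interior point. These results do not identify the learned order. They also leave open whether the loss itself has a unique minimizer, and whether a power of the Laplacian is a good operator to learn.

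The closest results are found in statistics. If $|\hat f_k|^2$ is exactly a power of $|k|$, then (1) with the matching parameters is the Wiener filter, see [16]. This classical observation suggests the value of the limit below. Stein [15] studied the joint estimation of a real order and a smoothing parameter for splines in one variable. Likelihood estimates of smoothness are consistent under sufficient conditions such as polished tails or self-similarity [13, 9]. We know of no earlier necessary and sufficient condition for convergence of the learned order, and of no description of the critical points of the loss.

### 1.1 Contribution of this work

We add white noise of fixed variance to $n^d$ pixels of a nonconstant image $f\in H^\tau(\mathbb T^d)$, $\tau>0$. We minimize the squared error over all $s,\alpha>0$ and let $n\to\infty$. The relevant feature of the image is its spectral tail
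$$
T(r)=\sum_{|k|>r}|\hat f_k|^2 .
$$
Our main result, Theorem 3, states that **the learned order converges to a finite number $s_*$ if and only if**
$$
b:=2s_*-d>0,\qquad T>0,\qquad \lim_{r\to\infty}\frac{T(\lambda r)}{T(r)}=\lambda^{-b}\quad\text{for all }\lambda>0. \tag{RV}
$$
Nothing is assumed about individual Fourier coefficients. In particular, for $d=2$ the learned order never has a limit in the customary range $[0,1]$.

Under (RV) we show two further facts. The learned model is asymptotically as good as the best isotropic monotone filter (Theorem 1). The loss eventually has a unique minimizer and no other critical point in any fixed compact range of positive orders (Theorem 2). Thus mere convergence of the order learned within a two-parameter family forces optimality within an infinite-dimensional one.

Every bounded $BV$ image with nonzero jump part satisfies (RV) with $s_*=(d+1)/2$ (Theorem 4). In the plane the learned operator is therefore $(-\Delta)^{3/2}$, whatever the shape and contrast of the edges.

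The necessity of (RV) is a Mercerian statement. As in the Drasin–Shea theorem [7, Chapter 5], we rescale and arrive at a convolution equation. Here, however, we have information only at the cutoff frequencies selected by the optimization. These may jump, and the rescaled spectrum may lose mass at both ends.

### 1.2 Overview

Section 2 contains the setting and the noise estimates. Section 3 treats the learning problem under (RV), and Section 4 proves the converse. Images of bounded variation are the subject of Section 5. The decomposition model of [4] is analysed in Section 6.

## 2 Spectral setting and auxiliary estimates

### 2.1 The learning problem

Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, $d\ge1$, carry the normalized measure, so that $\|u\|^2=\sum_k|\hat u_k|^2$. The clean image $f\in L^2(\mathbb T^d)$ is real, nonzero and of mean zero. We write $p_k=|\hat f_k|^2$ and fix $k_0$ with $p_{k_0}>0$.

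Let $Z_n=\{k\in\mathbb Z^d:0<|k|_\infty<n/2\}$, and let $f_n$ be the projection of $f$ onto these frequencies. For fixed $\sigma>0$ the noisy image $g_n$ has the coefficients
$$
\hat g_k=\hat f_k+\varepsilon\xi_k\quad(k\in Z_n),\qquad \varepsilon^2=\varepsilon_n^2=\sigma^2n^{-d}.
$$
The $\xi_k$ are standard complex Gaussian variables, independent except for $\xi_{-k}=\overline{\xi_k}$. For odd $n$ this amounts to adding independent $N(0,\sigma^2)$ variables to the grid values of $f_n$ and removing the mean. The joint law for different $n$ is arbitrary.

**Definition 1 (Filter and loss).** A *filter* is a nonincreasing function $m:(0,\infty)\to[0,1]$. Put $m_k=m(|k|)$ for $k\in Z_n$ and $m_k=0$ otherwise. The loss and its expectation are
$$
j_n(m)=\Big\|\sum_{k\in Z_n}m_k\hat g_ke^{ik\cdot x}-f\Big\|^2,\qquad
\bar j_n(m)=\sum_k(1-m_k)^2p_k+\varepsilon^2\sum_km_k^2 .
$$
A sequence or subsequence of filters $m_n$ is *asymptotically optimal* if $j_n(m_n)\le(1+o(1))\inf_mj_n(m)$.

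Filters include Gaussian smoothing, spectral cutoff, and quadratic regularization by any nonnegative nondecreasing function of $-\Delta$. The model (1) corresponds to $m(r)=\alpha/(\alpha+r^{2s})$, and we denote its loss by $j_n(s,\alpha)$. The learning problem is
$$
\min\{j_n(s,\alpha):s>0,\ \alpha>0\}. \tag{2}
$$
Comparing with $f_n$ instead of $f$, as in [4], changes $j_n$ only by a constant.

Positive constants $c,C$ may depend on $f,\sigma,d$ and on the range of orders under consideration, but not on $n$.

### 2.2 Noise estimates

Uniform comparisons of loss and risk over monotone filters go back to [10, 5]. We need a version that also covers derivatives. Put $X_k=\operatorname{Re}(\hat f_k\overline{\xi_k})$.

**Lemma 1 (Uniform noise bound).** *Fix $M\in\mathbb N$. There is $C$ such that, with $L=C\log^2n$, the following holds with probability $1-O(n^{-2})$. For every $\phi:(0,\infty)\to\mathbb R$ with at most $M$ intervals of monotonicity, and with $\phi_k=\phi(|k|)$ and $k$ ranging over $Z_n$,*
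$$
\Big|\sum\phi_kX_k\Big|\le L\Big[\Big(\sum\phi_k^2p_k\Big)^{1/2}+\varepsilon\max|\phi_k|\Big],\qquad
\Big|\sum\phi_k(|\xi_k|^2-1)\Big|\le L\Big(\sum\phi_k^2\Big)^{1/2}. \tag{3}
$$
*If $M\ge2$, then on the same event*
$$
\sup_m\big|j_n(m)^{1/2}-\bar j_n(m)^{1/2}\big|\le6\varepsilon L. \tag{4}
$$

*Proof.* There are $O(n^4)$ shells $S=\{k\in Z_n:r_1\le|k|\le r_2\}$. The Gaussian tail bound, Bernstein's inequality and a union bound give, with the stated probability and for all shells,
$$
\Big|\sum_SX_k\Big|\le C\log n\,\Big(\sum_Sp_k\Big)^{1/2},\qquad
\Big|\sum_S(|\xi_k|^2-1)\Big|\le C\log n\,(\#S)^{1/2}.
$$
Normalize $\max|\phi_k|=1$ and write $\phi_k=\int_0^1(1_{\phi_k>y}-1_{\phi_k<-y})\,dy$. Each level set is a disjoint union of at most $M$ shells. Its $p$-mass is at most $\min\{\|f\|^2,y^{-2}\sum\phi_k^2p_k\}$, and its cardinality is at most $\min\{n^d,y^{-2}\sum\phi_k^2\}$. Splitting the integral at $y=n^{-d/2}$ gives (3).

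Since
$$
j_n(m)-\bar j_n(m)=\varepsilon^2\sum m_k^2(|\xi_k|^2-1)-2\varepsilon\sum m_k(1-m_k)X_k,
$$
we obtain $|j_n-\bar j_n|\le3\varepsilon L(\bar j_n^{1/2}+\varepsilon)$. Distinguishing $\bar j_n\ge\varepsilon^2$ and $\bar j_n<\varepsilon^2$ yields (4). ∎

One absolute constant $M$ suffices below. By the Borel–Cantelli lemma, (3) and (4) hold almost surely for all large $n$. Almost sure statements are proved on this event.

We also record that, for $a$ in a bounded subset of $[0,\infty)$,
$$
K^{-2a}+\varepsilon^2K^d\ge c\,\varepsilon^2n^c\qquad\text{for all }K\ge1. \tag{5}
$$
To see this, compare $K$ with $n^{d/(2a+d)}$.

### 2.3 Logarithmic frequencies

Let $\omega_d$ be the volume of the unit ball. Given reference frequencies $\kappa_n\to\infty$ with $\kappa_n/n\to0$, we use the variable $t=\log(r/\kappa_n)$. With $t_k=\log(|k|/\kappa_n)$, put
$$
E_n=d\omega_d\varepsilon^2\kappa_n^d,\qquad
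\mu_n=\frac1{E_n}\sum_{k\ne0}p_k\delta_{t_k},\qquad
\nu_n=\frac{\varepsilon^2}{E_n}\sum_{k\in Z_n}\delta_{t_k}.
$$
Counting lattice points gives
$$
\nu_n((-\infty,t])\to e^{dt}/d,\qquad \nu_n((-\infty,t])\le Ce^{dt}\qquad(t\in\mathbb R). \tag{6}
$$
Inside integrals we regard filters as functions of $t$. Nonzero frequencies outside $Z_n$ satisfy $|k|\ge n/2$, so
$$
0\le\frac{\bar j_n(m)}{E_n}-\int(1-m)^2d\mu_n-\int m^2d\nu_n\le2m(n/2)\frac{T(n/3)}{E_n}. \tag{7}
$$

Let $q(z)=e^z/(1+e^z)$. The filter of (1) becomes
$$
1-q(a(t-h)),\qquad a=2s,\quad\alpha=(\kappa_ne^h)^a,
$$
and we call it the filter $(a,h)$. With $w_\zeta(z)=e^{\zeta z}(1+e^z)^{-3}$ we have $(q^2)'=2w_2$ and $((1-q)^2)'=-2w_1$. For $0<\operatorname{Re}\zeta<3$, the beta integral and the series for the digamma function give
$$
G(\zeta):=\int_{\mathbb R}w_\zeta=\tfrac12\Gamma(\zeta)\Gamma(3-\zeta)\neq0,\qquad
\Psi(\zeta):=\frac{G'(\zeta)}{G(\zeta)}=\sum_{l\ge0}\Big(\frac1{l+3-\zeta}-\frac1{l+\zeta}\Big).
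$$
The series shows that
$$
\Psi\text{ is strictly increasing on }(0,3),\qquad \Psi(\zeta)\notin\mathbb R\ \text{ if }\ \zeta\notin\mathbb R. \tag{8}
$$
The first property will exclude additional critical points. The second will give the converse theorem.

## 3 Bilevel optimization for regularly varying spectra

In this section we assume (RV) and put $a_*=2s_*=b+d$. We choose
$$
\kappa_n=\inf\{r>0:bT(r)\le d\omega_d\varepsilon_n^2r^d\}.
$$
Then $\kappa_n\to\infty$, and (RV) gives $E_n\sim bT(\kappa_n)$ and $\kappa_n=n^{d/a_*+o(1)}$. In particular $\varepsilon L=o(E_n^{1/2})$.

Potter's bound [7, Theorem 1.5.6] states that, for every $\eta>0$, we have $T(re^t)\le2T(r)e^{-bt+\eta|t|}$ whenever $r$ and $re^t$ are large enough. Since $T$ is bounded, it follows that
$$
\mu_n((t,\infty))\to e^{-bt}/b,\qquad \mu_n((t,\infty))\le C_\eta e^{-bt+\eta|t|}\qquad(t\in\mathbb R). \tag{9}
$$

**Theorem 1 (The optimal operator).** *Assume (RV). Almost surely,*
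$$
\inf_mj_n(m)\sim\frac{\pi}{a_*\sin(\pi d/a_*)}\,E_n .
$$
*The model (1) with $s=s_*$ and $\alpha=\kappa_n^{2s_*}$ is asymptotically optimal. Every asymptotically optimal sequence of filters satisfies*
$$
m_n(\kappa_nr)\to\frac1{1+r^{2s_*}}\qquad\text{for all }r>0.
$$

*Proof.* By (4) we may replace $j_n$ by $\bar j_n$. Put $m_*(t)=1-q(a_*t)$ and
$$
F(m)=\int_{\mathbb R}(1-m)^2e^{-bt}+m^2e^{dt}\,dt .
$$
Completing the square gives
$$
F(m)=F(m_*)+\int(m-m_*)^2(e^{-bt}+e^{dt})\,dt,\qquad
F(m_*)=\int\frac{e^{dt}\,dt}{1+e^{a_*t}}=\frac{\pi}{a_*\sin(\pi d/a_*)}. \tag{10}
$$
Since $2a_*>\max\{b,d\}$, the estimates (6), (7) and (9) show that $\bar j_n(m_*)/E_n\to F(m_*)$.

By Helly's theorem, any sequence of filters has a subsequence converging pointwise in $t$ to a nonincreasing function $m$. On a finite partition of a bounded interval, bound the monotone integrands in (7) from below by their endpoint values. Passing to the limit, then refining the partition and enlarging the interval, gives $\liminf\bar j_n(m_n)/E_n\ge F(m)$.

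Together with (10), this proves the first two assertions. For an asymptotically optimal sequence it gives $m=m_*$ almost everywhere. Equality holds everywhere because $m$ is monotone and $m_*$ is continuous. ∎

**Theorem 2 (Uniqueness and critical points).** *Assume (RV). Almost surely the following statements hold.*

*(a) For large $n$, problem (2) has exactly one solution $(\bar s_n,\bar\alpha_n)$, and the Hessian there is positive definite. These solutions are asymptotically optimal, and*
$$
\bar s_n\to s_*,\qquad \bar\alpha_n^{1/(2\bar s_n)}\sim\kappa_n .
$$

*(b) For every compact interval $I\subset(0,\infty)$ and all large $n$, the loss has no other critical point in $I\times(0,\infty)$.*

*(c) If $\max I<s_*$, then for large $n$ every local minimizer of $j_n$ on $I\times(0,\infty)$ has $s=\max I$.*

*Proof.* **Step 1: proof of (a).** Let $U$ be a small closed disc around $(a_*,0)$ on which $2a>\max\{b,d\}$. By Theorem 1, asymptotically optimal filters $(a_n,h_n)$ satisfy $a_n(t-h_n)\to a_*t$ for all $t$, hence $(a_n,h_n)\to(a_*,0)$. For large $n$, the infimum of $j_n$ outside $U$ therefore exceeds the value at $(a_*,0)$. So minimizers exist, are asymptotically optimal, and converge to $(a_*,0)$.

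With $z_k=a(t_k-h)$ we have, up to an additive constant,
$$
j_n=\sum_{k\in Z_n}\Big[q(z_k)^2p_k+\varepsilon^2(1-q(z_k))^2|\xi_k|^2-2\varepsilon q'(z_k)X_k\Big]. \tag{11}
$$
Let $\phi$ be one of $q^2$, $(1-q)^2$ and $q'=q(1-q)$. The second derivatives of $\phi(a(t-h))$ in $(a,h)$ are linear combinations of functions $z^i\phi^{(l)}(z)$, $i,l\le2$, with coefficients bounded on $U$. These functions are bounded by $C(1+z^2)\phi(z)$. They have finitely many intervals of monotonicity, because a nonzero polynomial in $z$ and $e^z$ has finitely many real zeros.

By (3), (6) and (9), the Hessians of $j_n$ and $\bar j_n$ thus differ on $U$ by $O(\varepsilon LE_n^{1/2})=o(E_n)$. By (6) and (9), the Hessian of $\bar j_n/E_n$ converges uniformly on $U$ to that of $F$ as a function of $(a,h)$. By (10), the latter is at $(a_*,0)$ twice the Gram matrix of the linearly independent functions $tq'(a_*t)$ and $-a_*q'(a_*t)$.

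After shrinking $U$, the Hessian of $j_n$ is positive definite on $U$ for large $n$. This proves (a), and shows that $U$ contains only one critical point.

**Step 2: the gradient for arbitrary weights.** Let $a=2s$ with $s\in I$, and put $K=\alpha^{1/a}$, so that $z_k=a\log(|k|/K)$. For $i=0,1$ define
$$
A_i=\sum_{Z_n}z_k^iw_2(z_k)p_k,\qquad D_i=\varepsilon^2\sum_{Z_n}z_k^iw_1(z_k),\qquad W=A_0+D_0 .
$$
Differentiating (11) gives
$$
-\tfrac\alpha2\partial_\alpha j_n=A_0-D_0+e_0,\qquad \tfrac a2\,\partial_aj_n\big|_{K}=A_1-D_1+e_1, \tag{12}
$$
where
$$
e_i=-\varepsilon^2\sum z_k^iw_1(z_k)(|\xi_k|^2-1)-\varepsilon\sum z_k^i(w_1-w_2)(z_k)X_k .
$$
We have $w_1+w_2=q'$ and $(q')^2\le\min\{w_1,w_2\}$. With $Q=\max_{Z_n}q'(z_k)$, estimate (3) therefore gives
$$
|e_0|\le C\varepsilon L\min\{Q,\ W^{1/2}+\varepsilon\}.
$$
For $1\le K\le n$ the same bound holds for $e_1$ with an additional factor $C\log n$.

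The functions $w_2$ and $w_1$ are comparable to $\min\{e^{2z},e^{-z}\}$ and $\min\{e^z,e^{-2z}\}$, respectively. Keep only $k_0$ in $A_0$, and only the frequencies of size comparable to $\min\{K,n\}$ in $D_0$. This gives
$$
A_0\ge c\min\{K^a,K^{-2a}\},\qquad
D_0\ge\begin{cases}c\,\varepsilon^2K^d,&1\le K\le n,\\ c\,(n/K)^a,&K\ge n.\end{cases} \tag{13}
$$
If $K\le1$, then $Q\le K^a\le CW$. If $K\ge n$, then $Q\le C(n/K)^a\le CW$. In between, $W\ge c\varepsilon^2n^c$ by (5). Hence $e_0=o(W)$ uniformly in $K>0$, and $e_1=o(W)$ uniformly in $1\le K\le n$.

**Step 3: points that are stationary in $\alpha$.** Along a subsequence of resolutions, consider points $(a_n,K)$, $K=K_n$, with $a_n/2\in I$, $a_n\to a$ and $\partial_\alpha j_n=0$. Step 2 gives $A_0\sim D_0$. Moreover,
$$
D_0\le K^{2a_n}\varepsilon^2\sum_{Z_n}|k|^{-2a_n}=o(K^{2a_n}),\qquad
A_0\le\sum_{Z_n}(|k|/K)^{2a_n}p_k=o\big((n/K)^{2a_n}\big),
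$$
the latter by dominated convergence. Comparison with (13) shows that $K\to\infty$ and $K/n\to0$.

We can now apply (6) and (9) at the reference frequency $K$, normalizing the two measures by $d\omega_d\varepsilon^2K^d$ and $bT(K)$, respectively. This gives
$$
\begin{aligned}
A_i&=a^{-1}bT(K)\,\big(G^{(i)}(2-b/a)+o(1)\big)&&\text{if }2a>b,\\
D_i&=a^{-1}d\omega_d\varepsilon^2K^d\,\big(G^{(i)}(1+d/a)+o(1)\big)&&\text{if }2a>d.
\end{aligned} \tag{14}
$$

If $2a\le b$, then $A_0/T(K)\to\infty$, because $w_{2-b/a}$ is not integrable at $-\infty$. For each fixed $y>0$, the terms with $z_k\ge-y$ contribute only $O(T(K))$ to $A_0$ and $A_1$. Hence $A_1/A_0\to-\infty$. In the same way $D_1/D_0\to+\infty$ if $2a\le d$.

Extend $\Psi$ by $-\infty$ on $(-\infty,0]$ and by $+\infty$ on $[3,\infty)$. In all cases (12) yields
$$
\frac{a_n}{2A_0}\,\partial_aj_n\longrightarrow\Psi(2-b/a)-\Psi(1+d/a)\in[-\infty,\infty). \tag{15}
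$$
Since $\partial_\alpha j_n=0$, it does not matter whether $K$ or $\alpha$ is held fixed here. By (8), the limit has the sign of $a-a_*$.

**Step 4: proof of (b) and (c).** For a sequence of critical points, (15) forces $a=a_*$. Then $2-b/a=1+d/a$, so $A_0\sim D_0$ and (14) give $bT(K)\sim d\omega_d\varepsilon^2K^d$. The function $T(r)r^{-d}$ is decreasing and regularly varying with nonzero index, hence $K\sim\kappa_n$. The critical points therefore eventually lie in $U$, and (b) follows from Step 1.

A local minimizer on $I\times(0,\infty)$ with $s<\max I$ has $\partial_\alpha j_n=0$ and $\partial_aj_n\ge0$. If $\max I<s_*$, then (15) excludes this for large $n$. ∎

## 4 Characterization of convergence

We first show that a spectrum for which one order is stationary at every cutoff must be a power law. Write $t_-=\max\{-t,0\}$.

**Lemma 2 (Rigidity).** *Let $a>d/2$ and $\zeta=1+d/a$. Let $\mu$ be a positive measure on $\mathbb R$ with $\mu((t,\infty))\le Ce^{b't_-}$ for some $0\le b'<2a$. Suppose that*
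$$
\int(z-\Psi(\zeta))\,w_2(z)\,d\mu(t)=0,\qquad z=a(t-h), \tag{16}
$$
*for uncountably many $h\in\mathbb R$. Then $\mu=c_1e^{(d-a)t}dt$ with $c_1\ge0$, and $c_1=0$ unless $a>d$.*

*Proof.* For $|\operatorname{Im}z|<\pi/2$ we have $|1+e^z|\ge\max\{1,|e^z|\}$. The integral in (16) is therefore holomorphic in $h$ on a strip around the real axis. Its zeros accumulate, so it vanishes for all $h$.

Put $d\tilde\mu=e^{(a-d)t}d\mu$. Since $(2-\zeta)a=a-d$, equation (16) becomes $\int(z-\Psi(\zeta))w_\zeta(z)\,d\tilde\mu=0$. Define
$$
P(z)=\int_z^\infty(y-\Psi(\zeta))\,w_\zeta(y)\,dy .
$$
The integrand has total integral zero and changes sign once. Hence $P$ is a strictly positive Schwartz function, and $P(z)\le C(1+|z|)w_\zeta(z)$.

The function $h\mapsto\int P(a(t-h))\,d\tilde\mu(t)$ is finite and has derivative zero, so it is constant. As $P>0$, the $\tilde\mu$-masses of unit intervals are bounded. Thus $\tilde\mu$ is a tempered distribution.

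The Fourier transform of $P$ is positive at zero. For real $\omega\ne0$, property (8) gives
$$
\int P(z)e^{i\omega z}dz=G(\zeta+i\omega)\,\frac{\Psi(\zeta+i\omega)-\Psi(\zeta)}{i\omega}\ne0 .
$$
For a suitable $c_1$, the tempered distribution $\tilde\mu-c_1dt$ is annihilated by convolution with $P(-a\,\cdot)$. Taking Fourier transforms shows that it is zero. The last assertion follows from $\mu((0,\infty))<\infty$. ∎

**Theorem 3 (Characterization of the learned order).** *Let $f\in H^\tau(\mathbb T^d)$ for some $\tau>0$, and let $s_*\in[0,\infty)$. The following are equivalent.*

*(i) Condition (RV) holds. In particular, $s_*>d/2$.*

*(ii) Almost surely, (2) has a unique solution for large $n$, and $\bar s_n\to s_*$.*

*(iii) Almost surely, $\inf_\alpha j_n(s_*,\alpha)\le(1+o(1))\inf_mj_n(m)$.*

*(iv) There are random parameters $s_n,\alpha_n>0$ with $s_n\to s_*$ and $j_n(s_n,\alpha_n)\le(1+o(1))\inf_{s,\alpha}j_n(s,\alpha)$, both in probability.*

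*Proof.* By Theorems 1 and 2, (i) implies (ii) and (iii). Each of these implies (iv), using continuity in $s$ if $s_*=0$. We assume (iv), put $a_*=2s_*$, and prove (i).

**Step 1: reduction to the expected loss.** Let $R_n=\inf_{s,\alpha}\bar j_n(s,\alpha)$. For each large $n$, select one realization of the noise for which (4) holds and the errors in (iv) are small. This gives deterministic parameters with $a_n=2s_n\to a_*$ and
$$
\bar j_n(s_n,\alpha_n)^{1/2}\le(1+o(1))R_n^{1/2}+C\varepsilon L .
$$
Put $K=\alpha_n^{1/a_n}$. The frequency $k_0$ and the frequencies $|k|\le K$ show that $\bar j_n(s_n,\alpha_n)$ is at least $c(K^{-2a_n}+\varepsilon^2K^d)$ if $1\le K\le n$, and at least $c$ otherwise. By (5) we conclude that
$$
\bar j_n(s_n,\alpha_n)\sim R_n,\qquad R_n/\varepsilon^2\to\infty .
$$
Testing with $s=d$ and $\alpha=n^d$, and using $f\in H^\tau$, gives $R_n\le Cn^{-c}$. Consequently,
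$$
x_i:=R_{2^{i+1}}/R_{2^i}\quad\text{does not converge to }1. \tag{17}
$$

We now define $\kappa_n$ by $E_n=R_n$. Then $\kappa_n\to\infty$ and $\kappa_n/n\to0$, so Section 2.3 applies. Write $(a_n,h_n)$ for the selected filters and fix $t_0$ with $e^{dt_0}>8d$. For large $n$ we have $\bar j_n(s_n,\alpha_n)\le2R_n$. By (6) and (7) this forces $h_n\le t_0$, and hence
$$
\int q(a_n(t-t_0))^2d\mu_n\le2,\qquad T(e^{t_0}\kappa_n)\le8R_n. \tag{18}
$$

**Step 2: limit problems.** By (18), every sequence of resolutions has a subsequence along which $\mu_n$ converges vaguely on $(-\infty,\infty]$ to a measure $\mu$. We call $\mu$ a *limit spectrum*. It may have an atom at $+\infty$, where we set $q=1$. For $\lambda>0$ define
$$
\Phi_\lambda(a,h)=\int q(a(t-h))^2d\mu+\lambda^{-d}\int_{\mathbb R}(1-q(a(t-h)))^2e^{dt}\,dt .
$$
The second integral is $V(a)e^{dh}$, with $V(a)$ finite exactly when $a>d/2$. For $a\le d/2$ and real $h$ we thus have $\Phi_\lambda(a,h)=\infty$. We let $\Phi_\lambda(a,-\infty)$ be the total mass of $\mu$, which corresponds to the zero filter.

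We claim that, along the same subsequence and for every $\lambda>0$,
$$
\frac{R_{\lfloor\lambda n\rfloor}}{R_n}\longrightarrow\rho(\lambda):=\min_{-\infty\le h<\infty}\Phi_\lambda(a_*,h)<\infty . \tag{19}
$$

Put $N=\lfloor\lambda n\rfloor$, and keep $\kappa_n$ as the reference frequency. Let $a>\max\{a_*,d/2\}$ and $h\in\mathbb R$. By (18), the integral of $q(a(t-h))^2$ over $t<-y$ with respect to $\mu_n$ tends to zero as $y\to\infty$, uniformly for large $n$. Testing with the filter $(a,h)$, and using (6) and (7) at resolution $N$, we obtain
$$
\limsup R_N/R_n\le\Phi_\lambda(a,h)<\infty. \tag{20}
$$
We may let $h\to-\infty$. If $a_*>d/2$, we may also let $a\downarrow a_*$, by (18) and dominated convergence. This proves the upper bound in (19).

For the lower bound, take the filters selected at resolution $N$. Along a further subsequence realizing the lower limit, they converge pointwise to a function $m$. This function is either constant or a filter $(a_*,h)$ with real $h$. By (20) and Fatou's lemma in the form used for Theorem 1, $\int m^2e^{dt}dt<\infty$. So either $m=0$, or $a_*>d/2$ and $m$ is a filter $(a_*,h)$.

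By monotonicity, the convergence is uniform on every interval $[-y,\infty]$. Hence (7) gives $\liminf R_N/R_n\ge\Phi_\lambda(a_*,h)$, with $h=-\infty$ if $m=0$. This proves (19), including attainment of the minimum.

Since $\rho(1)=1$, every limit spectrum is nonzero. If $a_*\le d/2$, then $\rho$ is constant for every limit spectrum, which contradicts (17). Thus $a_*>d/2$.

**Step 3: control of low frequencies.** So far (20) permits only an increase of the order. To permit a decrease, we improve (18). Put $\gamma=2a_*/(2a_*+d)$. We claim that every limit spectrum satisfies
$$
\rho(2)>2^{-d\gamma}. \tag{21}
$$
Let $h$ attain $\rho(2)$. If $h=-\infty$, then $\rho(2)\ge\rho(1)=1$. Otherwise put $y=d\log2/(2a_*+d)$, so that $e^{2a_*y}=2^{d\gamma}=2^de^{-dy}$. We have $q(z+a_*y)<e^{a_*y}q(z)$ for all $z\in(-\infty,\infty]$, and $\mu\ne0$. Therefore
$$
1\le\Phi_1(a_*,h-y)<2^{d\gamma}\Phi_2(a_*,h),
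$$
which proves (21).

Apply (21) to a sequence realizing $\liminf R_{2n}/R_n$. We find $\gamma'\in(0,\gamma)$ and a power of two $n_0$ such that, for $n\ge n_0$, both (18) and
$$
R_{2n}\ge2^{-d\gamma'}R_n,\qquad\kappa_{2n}\ge2^{1-\gamma'}\kappa_n
$$
hold. From now on $n$ is a power of two, and limit spectra are taken along such $n$. If $n'=2^{-l}n\ge n_0$, then (18) gives
$$
T\big(e^{t_0}2^{-l(1-\gamma')}\kappa_n\big)\le T(e^{t_0}\kappa_{n'})\le8R_{n'}\le8\cdot2^{ld\gamma'}R_n .
$$
The outer inequality persists for all larger $l$ with another constant, because $T\le\|f\|^2\le CR_{n_0}$. Hence
$$
\mu_n((t,\infty))\le Ce^{b't_-},\qquad b'=\frac{d\gamma'}{1-\gamma'}<2a_* . \tag{22}
$$
Limit spectra inherit this bound. With (22) in place of (18), estimate (20) holds for all $a$ in a neighbourhood of $a_*$.

**Step 4: classification of limit spectra.** Suppose that $\mu(\mathbb R)>0$. For all large $\lambda$, the value $\Phi_\lambda(a_*,0)$ is smaller than the total mass of $\mu$. The minimum in (19) is then attained at some real $h_\lambda$.

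By Step 3, the point $(a_*,h_\lambda)$ is a local minimizer of $\Phi_\lambda$ in both variables. Differentiation is justified by (22). With $z=a_*(t-h_\lambda)$ it gives
$$
\int_{\mathbb R}z^iw_2(z)\,d\mu=\lambda^{-d}a_*^{-1}e^{dh_\lambda}\,G^{(i)}(1+d/a_*),\qquad i=0,1 .
$$
The equation for $i=0$ shows that $h_\lambda$ determines $\lambda$. Thus there are uncountably many distinct $h_\lambda$, and each satisfies (16). By Lemma 2, every limit spectrum has the form
$$
\mu=c_1e^{-bt}dt+c_0\delta_{+\infty},\qquad b=a_*-d,
$$
with $c_1=0$ if $b\le0$. If $b\le0$, then $\rho$ is again always constant, contrary to (17). So $b>0$.

Now $\Phi_\lambda(a_*,h)=c_0+Cc_1e^{-bh}+\lambda^{-d}V(a_*)e^{dh}$, where $C$ depends only on $a_*$ and $d$. Minimizing in $h$ and using $\rho(1)=1$ gives
$$
\rho(\lambda)=c_0+(1-c_0)\lambda^{-db/a_*},\qquad0\le c_0\le1. \tag{23}
$$

**Step 5: no mass at infinity.** Put $x=2^{-db/a_*}<1$. By (19) and (23), the sequence $(x_i,x_{i+1})$ is bounded and its limit points have the form
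$$
\Big(\rho(2),\frac{\rho(4)}{\rho(2)}\Big)=(y,\theta(y)),\qquad y\in[x,1],\quad\theta(y)=1+x-\frac xy .
$$
The function $\theta$ is increasing, and $\theta(y)-y=(1-y)(y-x)/y$ is positive on $(x,1)$.

Suppose that $x<y_0<\limsup x_i$. Since $\theta(y_0)>y_0$, the inequality $x_i>y_0$ implies $x_{i+1}>y_0$ for all large $i$. Hence $y_1:=\liminf x_i\ge y_0$. Taking a subsequence with $x_{i+1}\to y_1$ gives $y_1\ge\theta(y_1)$, so $y_1=1$. This contradicts (17).

Therefore $x_i\to x$. Every limit spectrum has $c_0=0$, and $c_1>0$ is determined by $\rho(1)=1$. Consequently
$$
T(\kappa_{2^i}r)/R_{2^i}\to c_1r^{-b}/b\qquad\text{for all }r>0.
$$
By monotonicity, the convergence is locally uniform. The frequencies $\kappa_{2^i}$ tend to infinity, and their consecutive ratios $2x_i^{1/d}$ are bounded. Every large radius is thus within a bounded factor of one of them, and (RV) follows. ∎

**Example 1 (Smoothness is not enough).** Let $b>0$ and $p_k=|k|^{-d-b}(2+\sin\log|k|)$. These coefficients obey two-sided power bounds. However,
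$$
r^bT(r)=d\omega_d\Big(\frac2b+\frac{b\sin\log r+\cos\log r}{1+b^2}\Big)+o(1),
$$
so $T$ is not regularly varying. By Theorem 3, the learned order does not converge in probability to any finite constant.

## 5 Images of bounded variation

For $f\in BV(\mathbb T^d)\cap L^\infty(\mathbb T^d)$ with jump set $J_f$ and one-sided traces $f^\pm$, define
$$
\mathcal J(f)=(2\pi)^{-d}\int_{J_f}|f^+-f^-|^2\,d\mathcal H^{d-1}.
$$
The next lemma is the periodic form of a result of Beretti and Gennaioli [6, Corollary 1.3], and it is derived in the same way.

**Lemma 3 (Spectral tail).** *If $\mathcal J(f)>0$, then $T(r)\sim\mathcal J(f)/(\pi r)$.*

*Proof.* For $v\in BV(\mathbb R^d)\cap L^\infty(\mathbb R^d)$ it is shown in [11, Theorem 4.3], see also [6, Theorem 2.7], that
$$
\lim_{t\downarrow0}\sqrt{\pi/t}\,\big(v-e^{t\Delta}v,\,v\big)_{L^2(\mathbb R^d)}=\int_{J_v}|v^+-v^-|^2d\mathcal H^{d-1}.
$$
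Take $v=\chi f$, where $\chi\in C_c^\infty(\mathbb R^d)$ and $\sum_{l\in\mathbb Z^d}\chi(\cdot+2\pi l)^2=1$. The right-hand side is then $(2\pi)^d\mathcal J(f)$. The inner product equals $\frac12\mathbb E\|v(\cdot+Y)-v\|_{L^2(\mathbb R^d)}^2$ with $Y\sim N(0,2t\,\mathrm{Id})$, and
$$
\|v(\cdot+y)-v\|_{L^2(\mathbb R^d)}=(2\pi)^{d/2}\|f(\cdot+y)-f\|+O(|y|).
$$
It follows that $\sum_kp_k(1-e^{-t|k|^2})\sim\mathcal J(f)\sqrt{t/\pi}$.

For a finite positive measure $\Lambda$ on $[0,\infty)$, Karamata's theorem [7, Corollary 8.1.7] states that $\int(1-e^{-tx})\,d\Lambda\sim A\sqrt t$ as $t\downarrow0$ implies $\Lambda((x,\infty))\sim A/\sqrt{\pi x}$ as $x\to\infty$. Apply this to $\Lambda=\sum p_k\delta_{|k|^2}$. ∎

**Theorem 4 (Universal order for images with edges).** *Let $f\in BV\cap L^\infty(\mathbb T^d)$ with $\mathcal J(f)>0$. Then Theorems 1 and 2 apply, and almost surely*
$$
\bar s_n\to\frac{d+1}2,\qquad
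\bar\alpha_n^{1/(2\bar s_n)}\sim\kappa_n\sim\Big(\frac{\mathcal J(f)\,n^d}{\pi d\omega_d\sigma^2}\Big)^{\frac1{d+1}},\qquad
\min j_n\sim\frac{\mathcal J(f)}{(d+1)\sin\frac\pi{d+1}}\,\kappa_n^{-1}.
$$
*Suppose the learned parameters are used on a second such image $\tilde f$, at the same resolution and noise level, and put $x=\mathcal J(\tilde f)/\mathcal J(f)$. Then the resulting loss, divided by the optimal loss for $\tilde f$, converges almost surely to*
$$
\frac{1+dx}{(d+1)\,x^{d/(d+1)}} .
$$

*Proof.* Lemma 3 gives (RV) with $b=1$, and the first three formulas follow from Section 3.

At the reference frequency $\kappa_n$, the rescaled spectrum of $\tilde f$ converges to $xe^{-t}dt$ and obeys the tail bound in (9). Stationarity of $F$ in $h$ shows that its two terms at $m_*$ have the ratio $d:1$. By (4) and (7), the loss for $\tilde f$ is therefore asymptotic to $\frac{1+dx}{d+1}\min j_n$. Its optimal loss is asymptotic to $x^{d/(d+1)}\min j_n$. ∎

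For $d=2$ the optimal error is
$$
\min j_n\sim\frac{2\,(2\pi^2)^{1/3}}{3\sqrt3}\Big(\frac{\sigma\mathcal J(f)}n\Big)^{2/3}.
$$
The rate $n^{-2/3}$ is familiar from linear filtering of images with regular edges [3]. The last part of Theorem 4 shows that the learned parameters transfer well. For instance, doubling the jump energy costs only about five percent.

Theorem 2(c) shows that learning over $s\in[s_0,1/2]$, $s_0>0$, eventually returns the endpoint $1/2$. The values $0.471$ and $0.475$ reported in [4], at finite resolution and with a barrier at $1/2$, agree with this qualitatively.

## 6 Learned parameters in image decomposition

The second model of [4] splits $g_n$ into a structure $u$, a texture $v$ and a residual by minimizing
$$
\tfrac12\|(-\Delta)^{s_1/2}u\|^2+\tfrac\alpha2\|u+v-g_n\|^2+\tfrac\beta2\|(-\Delta)^{s_2/2}v\|^2 .
$$
Its solution is given by
$$
\hat u_k=\frac{\hat g_k}{1+\alpha^{-1}|k|^{2s_1}+\beta^{-1}|k|^{2(s_1-s_2)}},\qquad
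\hat g_k-\hat u_k-\hat v_k=\alpha^{-1}|k|^{2s_1}\hat u_k . \tag{24}
$$
We learn the parameters by minimizing $\|u-f\|^2$ over $s_1\in[0,S_1]$, $s_2\in[-S_2,0]$ and all $\alpha,\beta>0$.

**Theorem 5 (The learned decomposition).** *Assume (RV) and $0\le S_1<s_*\le S_1+S_2<\infty$. Almost surely, the infimum of $\|u-f\|^2$ is asymptotic to the minimum in (2). For every sequence of parameters attaining it up to a factor $1+o(1)$,*
$$
s_1-s_2\to s_*,\qquad\|g_n-u-v\|\to0,\qquad\|v-(g_n-f_n)\|\to0,
$$
*whereas $\|g_n-f_n\|\to\sigma$.*

*Proof.* The multiplier defining $u$ in (24) is a filter. As $\alpha\to\infty$, these filters approximate the model (1) of order $s_*$ with any weight. Theorem 1 therefore gives the first assertion.

Put $A=\kappa_n^{2s_1}/\alpha$ and $B=\kappa_n^{2(s_1-s_2)}/\beta$. Theorem 1 also gives
$$
Ar^{2s_1}+Br^{2(s_1-s_2)}\to r^{2s_*}\qquad\text{for all }r>0.
$$
The case $r=1$ shows that $A$ and $B$ are bounded. Pass to any limit point of $(A,B,s_1,s_2)$ and let $r\downarrow0$. Since $s_1\le S_1<s_*$, the limit of $A$ is zero. Hence $A\to0$, $B\to1$ and $s_1-s_2\to s_*$.

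Since $s_2\le0$, the multiplier that maps $g_n$ to the residual is at most $A\max\{1,1/B\}$, which tends to zero. By (3), $\|g_n-f_n\|\to\sigma$. Thus $\|g_n\|$ is bounded and the residual tends to zero. Finally, $\|u-f_n\|\to0$ gives the assertion for $v$. ∎

The ranges of orders $S_1=1/2$ and $S_2=1$ used in [4] satisfy the hypothesis for the planar images of Theorem 4. For these images the two additional parameters serve asymptotically only to reach the order $3/2$, and the texture component absorbs all of the noise.

## 7 Conclusion and outlook

For images of positive Sobolev regularity under Gaussian white noise, the learned order has a finite deterministic limit exactly when the spectral tail is regularly varying with negative index. In that case the learning problem is well posed at high resolution without a barrier, and no isotropic monotone filter improves on its solution to leading order. For bounded $BV$ images with jumps the limit is $(d+1)/2$.

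Our results are asymptotic and give no rate for $\bar s_n$. They do not exclude critical points whose orders tend to zero or infinity with $n$. The optimality statement does not cover anisotropic filters or nonlinear models such as total variation denoising. Which order is selected by a perceptual loss, a choice of metric raised in [4], remains open.
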